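# When Is Individual Calibration Possible? A Characterization for Every Quantile Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile prediction is individually valid if it has the nominal coverage at every feature value, in finite samples. Without assumptions, only uninformative predictions have this property. We determine which assumptions on the conditional quantile function remove the obstruction. Suppose that this function lies in an arbitrary bounded class $\mathcal Q$ and that the conditional densities are at most $L$. The feature distribution is unrestricted. Let $b_\gamma$ count how many members of $\mathcal Q$ can each exceed all the others by $\gamma$ at some point. We prove that individual validity is compatible with uniformly vanishing calibration error if and only if $b_\gamma$ is finite for every $\gamma>0$. Up to logarithmic factors, the optimal error is obtained by balancing $L\gamma$ against $\sqrt{b_\gamma/n}$. No convexity or smoothness of the class is needed. Without the validity requirement, the fat-shattering dimension takes the place of $b_\gamma$, and the gap can be large. For linear quantile models in dimension $d$, validity changes the optimal rate from $n^{-1/2}$ to $n^{-2/(d+3)}$.

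## 1 Introduction

Conformal prediction equips any regression model with prediction sets that have the correct coverage on average over the population. A person who acts on one prediction needs the coverage to be correct at their own feature value. Vovk (2012) and Lei and Wasserman (2014) showed that no informative method can promise this for all distributions.

Liu, Cai and Li (2023) describe the situation as an impossible triangle of individual coverage, finite-sample guarantees and freedom from assumptions. They ask how little must be assumed to keep the first two. They show that a Lipschitz conditional quantile can be estimated with mean squared error $\tilde O(n^{-2/(d+2)})$. This is one sufficient condition, and it concerns estimation accuracy rather than guaranteed coverage. Later work gives approximate coverage for other particular models (see Appendix A).

In this paper, we give a necessary and sufficient condition, together with the optimal rate. Our contributions are as follows.

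First, for every class of quantile functions we construct a procedure whose coverage is at least the nominal level at every feature value and every sample size. Its calibration error is controlled by a combinatorial parameter, the *breadth* of the class (Theorem 1). A lower bound that holds for every class matches it up to logarithms (Theorem 2).

Second, we show that calibration without the validity requirement is governed by the fat-shattering dimension (Theorem 3). Comparing the two parameters gives the price of protecting every individual.

Moreover, we compute this price for standard models (Proposition 2). When the noise density is only bounded above, valid procedures gain nothing from smoothness beyond two derivatives. They suffer a curse of dimensionality even in linear models, and they cannot be uniformly consistent over a Hilbert ball.

## 2 Problem Setup

Let $\hat f$ be a pre-trained model and let $U=Y-\hat f(X)$ be its error. Any other fixed conformity score can serve as $U$. We observe i.i.d. pairs $(X_1,U_1),\dots,(X_n,U_n)$ in $\mathcal X\times\mathbb R$. Their law $P$ is specified by a feature distribution and conditional distribution functions $F(\cdot\mid x)$, $x\in\mathcal X$. Fix a level $\tau\in(0,1)$, a constant $L>0$ and a nonempty class $\mathcal Q$ of functions $\mathcal X\to[0,1]$.

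**Assumption 1.**

- (a) (Quantile model.) Some $q\in\mathcal Q$ satisfies $F(q(x)\mid x)=\tau$ for all $x$.
- (b) (Density.) For every $x$, the function $u\mapsto F(u\mid x)$ is $L$-Lipschitz.

Apart from this one quantile, the conditional law may vary arbitrarily with $x$.

A *procedure* maps the data, a query $x$ and independent randomness to $\hat Q(x)\in[-\infty,\infty]$. The resulting upper prediction bound for $Y$ is $\hat f(x)+\hat Q(x)$.

**Definition 1 (Individual validity).** A procedure is *individually valid* if, for every $P$ satisfying Assumption 1 and every $x$,
$$\mathbb P\big(U\le \hat Q(X)\mid X=x\big)=\mathbb E\,F(\hat Q(x)\mid x)\ge\tau .$$

**Definition 2 (Individual calibration error).** For an independent test feature $X$,
$$\operatorname{err}_P(\hat Q)=\mathbb E\,\big|F(\hat Q(X)\mid X)-\tau\big| .$$

Definition 1 is the requirement in the impossibility theorems, imposed on the model. Definition 2 excludes trivial solutions, because the absolute value is inside the expectation. For instance, returning $+\infty$ with probability $\tau$ and $-\infty$ otherwise is valid but has error $2\tau(1-\tau)$.

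Let $R_n^{\rm val}$ be the infimum, over individually valid procedures, of the worst-case error under Assumption 1. Let $R_n$ be the same infimum over all procedures.

**Definition 3 (Breadth).** The breadth $b_\gamma$ of $\mathcal Q$ is the supremum of the integers $s\ge0$ for which there are $x_1,\dots,x_s\in\mathcal X$ and $q_0,q_1,\dots,q_s\in\mathcal Q$ with
$$q_i(x_i)\ge q_j(x_i)+\gamma\qquad(1\le i\le s,\ \ 0\le j\le s,\ \ j\ne i).$$

The fat-shattering dimension $\operatorname{fat}_\gamma$ is the largest number of points $x_i$, with thresholds $a_i$, on which the class realizes every pattern of inequalities $q(x_i)\ge a_i+\gamma$ or $q(x_i)\le a_i-\gamma$.

We assume throughout that singletons are measurable. We also assume that, for each box $B\subset\mathbb R^N$, the set of $(x_1,\dots,x_N)$ such that $(q(x_i))_i\in B$ for some $q\in\mathcal Q$ is measurable. This holds for countable classes of measurable functions and for all our examples. The letter $C$ denotes an absolute constant that may change from line to line.

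### 2.1 A motivating example

**Example 1.** Let $\mathcal X=\{1,\dots,M\}$, $q_0=0$ and $q_i(x)=\mathbf 1\{x=i\}$, so that at most one of $M$ groups is exceptional. Under uniform features, predicting $q_0$ has error at most $1/M$ and uses no data. Yet members of the exceptional group may receive no coverage at all. A valid procedure must clear each group separately before it predicts low there. Accordingly, for $\gamma\le1/2$ we have $\operatorname{fat}_\gamma=1$ and $b_\gamma=M$.

Our main result says that configurations of this kind are the only obstruction.

## 3 Main Results

### 3.1 A valid procedure for every class

Fix a scale $\gamma\in(0,1/16]$ and an integer $K\ge1$. Choose the integer $J$ so that $\eta=2^{-J}\in[8\gamma,16\gamma)$, and put
$$N=n+1,\qquad W=2^J,\qquad \lambda=L\eta .$$

Our procedure solves a finite leave-one-out problem. For points $x_1,\dots,x_N$, let
$$\mathcal V=\big\{(\lfloor q(x_i)/\eta\rfloor)_{i\le N}:q\in\mathcal Q\big\}\subset\{0,\dots,W\}^N .$$
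Call $\omega=(v,f_1,\dots,f_N)$ *admissible* if $v\in\mathcal V$, each $f_i$ is a distribution function on $\{0,\dots,W\}$, and for all $i$ and $0\le r<W$,
$$f_i(r)\le\tau\ \text{ if } r\le v_i,\qquad\quad f_i(r)\ge\tau-2\lambda\ \text{ if } r\ge v_i-1. \tag{1}$$

Under $\omega$, let $Z_i\sim f_i$ be independent. A *rule* $\ell$ consists of randomized maps $\ell_i\in\{0,\dots,W-1\}$, where $\ell_i$ sees only $(Z_j)_{j\neq i}$. Define
$$\operatorname{Risk}(\ell,\omega)=\frac1N\sum_{i=1}^N\mathbb E_\omega\Big[(f_i(\ell_i)-\tau)_++N^2\,\mathbf 1\{v_i>\ell_i+4K\}\Big]. \tag{2}$$
Rules form a compact polytope on which the risk is affine. Hence some rule minimizes the supremum of (2) over admissible $\omega$. We fix one such minimax rule for each $\mathcal V$.

> **Algorithm 1 (Valid quantile calibration).** Input: the data and a query $x$.
>
> 1. Put $X_1,\dots,X_n,x$ in uniformly random order $x_1,\dots,x_N$, carrying the errors along. Let $i$ be the position of the query.
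> 2. For $j\ne i$, let $Z_j$ be the least $r\in\{0,\dots,W-1\}$ with $U_j\le r\eta$, or $W$ if there is none.
> 3. Form $\mathcal V$ and evaluate $\ell_i$ for its minimax rule.
> 4. With probability $\zeta=\min\{1,\frac1{(1-\tau)N}\}$ return $+\infty$. Otherwise return $\eta(\ell_i+4K+1)$.

**Theorem 1.** *For every $\mathcal Q$ and $n\ge1$, Algorithm 1 is individually valid, even conditionally on $X_1,\dots,X_n$. Under Assumption 1,*
$$\operatorname{err}_P(\hat Q)\le C\Big(K+\log\frac1\gamma\Big)L\gamma+CK^{3/2}\,n^{\frac{3}{2K}}\log^5\Big(\frac n\gamma\Big)\sqrt{\frac{1+b_\gamma}{n}} .$$
*In particular, for $K=\lceil\log 2n\rceil$,*
$$\operatorname{err}_P(\hat Q)\le C\log^7(n/\gamma)\,\Big(L\gamma+\sqrt{(1+b_\gamma)/n}\Big).$$

Since validity holds at every $x$, it survives arbitrary covariate shift. If $U$ has a known upper bound, that bound can replace $+\infty$ in Step 4. If the density is at least $\underline p$ within distance $\underline r$ of the quantile, as in Liu et al. (2023), then also $\mathbb E\min\{|\hat Q(X)-q(X)|,\underline r\}\le\operatorname{err}_P(\hat Q)/\underline p$.

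The usual route to validity builds a confidence set for $q$ and takes its upper envelope. Its standard analysis pays for complexity twice: in a union bound over the class, and again in passing to the envelope. The difficulty in Theorem 1 is to pay only once.

Our proof passes to a Bayesian problem. Suppose that a high value of $q(x)$ has posterior probability about $1/k$. Observations near $x$ are then $k$ times less informative about it than about a value of constant probability. We offset this loss with a summary of $q$ that carries $k$ times less information and still detects that value. The summary is obtained by hiding $q$ among $k-1$ posterior samples and recording rounded pointwise maxima. The factors of $k$ cancel, and the complexity of the maxima is controlled by the breadth. The proof is in Appendix C.

**Theorem 2.** *There are $c,\varepsilon_0>0$, depending only on $\tau$, such that the following holds for every $\mathcal Q$ and $0<\varepsilon\le\varepsilon_0$. If an individually valid procedure has error at most $\varepsilon$ for all $P$ satisfying Assumption 1, then*
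$$n\ \ge\ \frac{c\,b_{12\varepsilon/L}}{\varepsilon^2\log(1/\varepsilon)} .$$

**Corollary 1.**

*(a) $R_n^{\rm val}\to0$ if and only if $b_\gamma<\infty$ for every $\gamma>0$.*

*(b) If $b_\gamma\asymp\gamma^{-p}$ as $\gamma\to0$, with $p\ge0$, then $R_n^{\rm val}$ is $n^{-1/(p+2)}$ up to constant and logarithmic factors.*

*Proof.* For sufficiency in (a), take $K=4$ in Theorem 1, let $n\to\infty$, and then let $\gamma\to0$. For the upper bound in (b), take $K=\lceil\log 2n\rceil$ and $\gamma=n^{-1/(p+2)}$. Both converses follow from Theorem 2. ∎

### 3.2 Weaker requirements and misspecified models

To isolate the cost of validity, we solve the problem without it. The upper bound here does not require the quantile model to be correct.

**Theorem 3.**

*(a) For each $\gamma\in(0,1/16]$ there is a procedure such that, for every $P$ satisfying Assumption 1(b),*
$$\operatorname{err}_P(\hat Q)\le2\inf_{q\in\mathcal Q}\operatorname{err}_P(q)+CL\gamma+C\log(n/\gamma)\sqrt{(1+\operatorname{fat}_\gamma)/n}.$$

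*(b) If $0<\varepsilon\le\varepsilon_0$ and some procedure has error at most $\varepsilon$ for all $P$ satisfying Assumption 1, then $n\ge c\operatorname{fat}_{12\varepsilon/L}/\varepsilon^2$.*

Individual validity also need not cost us the distribution-free guarantee of conformal prediction.

**Proposition 1.** *Using $n$ further observations, any procedure $\hat Q$ can be raised to a procedure $\hat Q'\ge\hat Q$ with $\mathbb P(U\le\hat Q'(X))\ge\tau$ for every distribution. Under Assumption 1(b), $\operatorname{err}_P(\hat Q')\le2\operatorname{err}_P(\hat Q)+Cn^{-1/2}$.*

Applied to Algorithm 1, this gives a single procedure that is always marginally valid. Whenever the model is correct, it is also individually valid and satisfies the bound of Theorem 1.

### 3.3 Implications for smoothness and dimension

We consider two families. The first consists of the $[0,1]$-valued functions on $[0,1]^d$ with $\beta$-Hölder norm at most one. The second consists of the linear functions $q(x)=(1+\langle w,x\rangle)/2$, with $w$ and $x$ in a unit ball.

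**Proposition 2.** *Fix $d,\beta,L,\tau$ and let $\beta'=\min\{\beta,2\}$. The breadths have the orders below, and the rates hold up to logarithmic factors.*

| Class | $b_\gamma$ | $R_n^{\rm val}$ | $R_n$ |
|---|---|---|---|
| $\beta$-Hölder | $\gamma^{-d/\beta'}$ | $n^{-\beta'/(2\beta'+d)}$ | $n^{-\beta/(2\beta+d)}$ |
| Linear, $\mathbb R^d$ | $\gamma^{-(d-1)/2}$ | $n^{-2/(d+3)}$ | $n^{-1/2}$ |
| Linear, $\ell^2$ | $\infty$ | does not tend to $0$ | $n^{-1/4}$ |

For Lipschitz quantiles, validity is therefore free up to logarithms. The rate $n^{-1/(d+2)}$ is attained with guaranteed coverage and without a lower bound on the density.

Dimension reduction behaves differently. If the quantile is Lipschitz in one known feature, the rate is $n^{-1/3}$. If that feature is an unknown linear projection, the class contains the linear functions. No valid procedure can then beat $n^{-2/(d+3)}$ by more than logarithms.

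These lower bounds use conditional densities that vanish on one side of the quantile, as Assumption 1 permits. We do not claim them for the smaller model in which the density is also bounded below.

## 4 Conclusion

Under a bounded conditional density, the breadth decides whether a quantile model admits individual validity with uniformly vanishing calibration error. It also determines the optimal rate up to logarithms.

Three questions remain. (i) Algorithm 1 solves a convex problem of exponential size, and efficient versions for specific classes would be useful. (ii) Our logarithmic factors are not optimized. (iii) A density lower bound gives a smaller model, whose optimal rates for general classes we have not determined.

## Appendix A Related Literature

### A.1 Conformal prediction

Barber et al. (2021) extend the impossibility theorems to relaxed notions of conditional coverage. Tibshirani et al. (2026) derive impossibility from hypothesis testing. Gibbs et al. (2025) keep distribution-free validity by requiring coverage only over a specified class of covariate shifts.

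Other recent papers bound the conditional coverage error under assumptions. Min et al. (2026) treat weighted conformal methods, Bao et al. (2026) use an auxiliary class of weight functions, and Ohn (2026) gives minimax rates for highest-density sets under smoothness. These results quantify approximate coverage. To our knowledge, no earlier work characterizes the quantile classes for which Definition 1 is compatible with uniformly vanishing error.

### A.2 Confidence bounds

Donoho (1994) and Armstrong and Kolesár (2018) describe optimal confidence intervals over convex classes in Gaussian models. Chernozhukov et al. (2009) obtain finite-sample confidence sets in quantile regression by inverting sign-based tests. Theorems 1 and 2 give matching bounds without convexity or a specified noise law.

### A.3 Learning theory and proof techniques

The closest precursor is Kivinen (1995), who relates noiseless binary learning with one-sided error to the VC dimension of the intersection closure. Definition 3 is a one-sided, scale-sensitive relative of the star number of Hanneke and Yang (2015), and its name comes from lattice theory. Foster et al. (2021) use a different real-valued star number for bandits.

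We borrow several techniques:

- the finite leave-one-out viewpoint of Haussler et al. (1994);
- the information-theoretic analysis of Russo and Van Roy (2016), combined with minimax duality as in Bubeck et al. (2015);
- the direct-sum argument of Chakrabarti et al. (2001).

Theorem 3(a) adapts the probabilistic bisection of Horstein (1963). Its factor 2 parallels the result of Bousquet et al. (2019) for density estimation.

## Appendix B Some Basic Results

**Lemma 1** (consequence of Alon et al., 1997, Lemma 3.5). *Let $\mathcal G$ be a class of $[0,1]$-valued functions and let $0<\alpha\le1$. On any $N$ points, $\mathcal G$ has a supremum-norm cover of radius $\alpha$ whose log-cardinality is at most $C(1+\operatorname{fat}_{\alpha/4}(\mathcal G))\log^2(2N/\alpha)$.*

Write $\mathcal V^\vee$ for the set of coordinatewise maxima of nonempty subsets of $\mathcal V$.

**Lemma 2.** *There is a map $B\mapsto\tilde B\in\mathbb R^N$ on $\mathcal V^\vee$ with $\|B-\tilde B\|_\infty\le1$ that takes at most $e^h$ values, where*
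$$h=C(1+b_\gamma)\log^2(n/\gamma).$$
*The same holds on $\mathcal V$ with $\operatorname{fat}_\gamma$ in place of $b_\gamma$.*

*Proof.* Let $\mathcal Q^\vee$ be the class of finite maxima of members of $\mathcal Q$. Suppose that it $\gamma$-shatters $x_1,\dots,x_s$ with thresholds $a_i$.

Consider the maximum that is high only at $x_i$. One of its constituents $q_i$ satisfies $q_i(x_i)\ge a_i+\gamma$ and $q_i(x_j)\le a_j-\gamma$ for $j\ne i$. The pattern that is low everywhere supplies $q_0$. Thus $\operatorname{fat}_\gamma(\mathcal Q^\vee)\le b_{2\gamma}\le b_\gamma$.

Apply Lemma 1 with $\alpha=\eta/2$, noting that $\alpha/4\ge\gamma$. Rounding commutes with maxima, and $|g-g'|\le\eta/2$ implies $|\lfloor g/\eta\rfloor-(g'/\eta-1/2)|\le1$. This proves the first claim. Applying Lemma 1 to $\mathcal Q$ proves the second. ∎

**Lemma 3.** *Let $M_0,\dots,M_s$ be a martingale in $[0,1]$, and let $H$ count the steps with $M_{t+1}<M_t/2$. For every $\kappa\ge1$,*
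$$\mathbb P(H\ge20\kappa,\ M_s>2^{-\kappa})\le2^{-\kappa}.$$

*Proof.* Put $a=\sqrt{9/8}$. For $x\ge0$ we have $a^{\mathbf 1\{x<1/2\}}\sqrt x\le(1+x)/2$. Applying this to $M_{t+1}/M_t$ whenever $M_t>0$ gives $\mathbb E[a^H\sqrt{M_s}]\le1$. Since $a^{20}>2^{3/2}$, Markov's inequality finishes the proof. ∎

## Appendix C Proofs in Section 3.1

### C.1 Proof of Theorem 1

Fix $\mathcal V$, take $h$ from Lemma 2, and set
$$\kappa=\lceil3\log_2N\rceil,\quad \theta=2^{-\kappa},\quad D=2^{\kappa/K},\quad T=20K\kappa,\quad m=\Big\lfloor\frac n{JT}\Big\rfloor .$$
The theorem reduces to the following Bayesian statement.

**Lemma 4.** *Suppose that $m\ge1$. For every finitely supported prior $\pi$ on admissible $\omega$, some rule satisfies*
$$\mathbb E_{\omega\sim\pi}\operatorname{Risk}(\ell,\omega)\le\rho:=J\Big[(N^2+K)\theta+2\lambda+5T\kappa\sqrt{Dh/m}\Big].$$

*Proof of Theorem 1, given Lemma 4.* Set $\rho=\infty$ if $m=0$. The constant rule $W-1$ has risk at most one. By Lemma 4 and the minimax theorem, the minimax rule has risk at most $\min\{1,\rho\}$ at every admissible $\omega$. By (2), for each individual index $i$,
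$$\mathbb P_\omega(v_i>\ell_i+4K)\le1/N. \tag{3}$$

Condition on $x_1,\dots,x_N$ and on the position $i$ of the query. Let $v_j=\lfloor q(x_j)/\eta\rfloor$, and let $f_j(r)=F(r\eta\mid x_j)$ for $r<W$. These are admissible by Assumption 1. Put $g=\eta(\ell_i+4K+1)$. By (3), $g\ge q(x_i)$ with probability at least $1-1/N$. The coverage is therefore at least
$$\zeta+(1-\zeta)(1-1/N)\tau\ge\tau ,$$
which proves validity.

Now let the query be an independent draw from the feature distribution. Its position is then uniform given $x_1,\dots,x_N$. The expected overcoverage of $g$ is at most $\rho+(4K+1)\lambda$. Its expected undercoverage is at most $1/N$. Returning $+\infty$ adds at most $\zeta(1-\tau)\le1/N$. Hence
$$\operatorname{err}_P(\hat Q)\le\rho+(4K+1)\lambda+2/N .$$

If $m\ge1$, substitute $m\ge n/(2JT)$, $D\le16n^{3/K}$, $\lambda\le16L\gamma$, $J\le C\log(1/\gamma)$ and $\kappa\le C\log(n/\gamma)$. This gives the stated bound. If $m=0$, the stated bound exceeds one for a suitable $C$. ∎

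The next lemma constructs the summary described after Theorem 1. We write $\mathsf I$ for mutual information and $\mathsf H$ for entropy, both in nats.

**Lemma 5.** *Let $v$ be a random element of $\mathcal V$, let $k=2^s$, and take $k-1$ further independent copies of $v$. There are a function $\Theta$ of these $k$ vectors, and events $E(i,r)$ determined by $\Theta$, such that:*

*(i) $\mathsf I(v;\Theta)\le(2s+1)h/k$;*

*(ii) $E(i,r)$ implies $v_i\ge r$;*

*(iii) $E(i,r)$ holds whenever $v_i\ge r+4$ and every other copy has $i$th coordinate below $r$.*

*Proof.* Index $k$ i.i.d. copies as $v^a$, $a\in\{0,1\}^s$. Let $B$ be their coordinatewise maximum. For $1\le u\le s$ and $c\in\{0,1\}$, let $B^{u,c}$ be the maximum of those with $a_u=c$. Let $\Theta$ list $\tilde B$ and all the $\tilde B^{u,c}$. By independence,
$$\sum_a\mathsf I(v^a;\Theta)\le\mathsf I\big((v^a)_a;\Theta\big)\le\mathsf H(\Theta)\le(2s+1)h .$$
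Choose a position $a$ with the smallest summand and place $v$ there. This gives (i).

Define
$$E(i,r)=\big\{\tilde B_i\ge r+3,\ \ \tilde B_i^{u,1-a_u}<r+1\text{ for all }u\big\}.$$
Property (iii) follows because the rounding errors are at most one.

For (ii), every other copy occurs in some $B^{u,1-a_u}$. On $E(i,r)$ its $i$th coordinate is therefore below $r+2$, whereas $B_i\ge r+2$. So $v$ attains the maximum, and $v_i\ge r+2$. ∎

*Proof of Lemma 4.* Draw $\omega\sim\pi$ and then $Z_1,\dots,Z_N$. Independently, draw a uniform permutation $I_1,\dots,I_N$. Let $\mathcal D_t=(I_u,Z_{I_u})_{u\le t}$, and let $\mathcal F_t$ be generated by $\mathcal D_t$ and the whole permutation. Set
$$p_t(i,r)=\mathbb P(v_i\ge r\mid\mathcal D_t)=\mathbb P(v_i\ge r\mid\mathcal F_t).$$

The test index is $I=I_N$. We will use the following symmetry for $t<n$:

**(S)** Given $\omega$ and $\mathcal D_t$, both $I$ and $I_{t+1}$ are uniform on the unrevealed indices.

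**Step 1: the rule.** Divide the times $0,\dots,JTm-1$ into $J$ consecutive phases. Each phase consists of $T$ blocks of $m$ times.

Every index $i$ runs a binary search, starting from the interval $[0,W]$. During a phase, let $r(i)$ be the midpoint of its current interval. Say that $i$ *survives* the phase if
$$p_t(i,r(i)+4K)>\theta\quad\text{at every time $t$ of the phase.}$$
If it survives, keep the upper half of the interval. Otherwise keep the lower half.

After $J$ phases the interval has length one. Output its left endpoint $\ell_I$ for the test index. The value $Z_I$ is never used. Thus drawing the permutation conditionally on $I_N=i$ defines a leave-one-out map $\ell_i$. The Bayes risk is the expectation of the bracket in (2) at the index $I$.

Suppose that $v_I>\ell_I+4K$. The right endpoint $\ell_I+1$ cannot be $W$, because $v_I\le W$. It was therefore set in a phase that $I$ did not survive, and in that phase $v_I\ge r(I)+4K$. Stop at the first time of the phase at which the posterior probability of this inequality is at most $\theta$. This bounds the probability of such a mistake by $\theta$ per phase. Hence
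$$\mathbb P(v_I>\ell_I+4K)\le J\theta. \tag{4}$$

Next, $f_I(0)\le\tau$ by (1), and a nonzero $\ell_I$ is the midpoint from a phase that $I$ survived. Write $S(i)=(f_i(r(i))-\tau)_+$. In view of (4), it suffices to prove for each phase that
$$\mathbb E\big[S(I)\mathbf 1\{I\text{ survives}\}\big]\le K\theta+2\lambda+5T\kappa\sqrt{Dh/m}. \tag{5}$$
Fix a phase from now on.

**Step 2: finding a stable block.** Let $t$ lie in a block that starts at time $t_0$. Let $G_t(i)$ be the indicator of the event
$$p_{t_0}(i,r(i)+4K)>\theta\quad\text{and}\quad p_t(i,r(i)+4j)\ge\tfrac12\,p_{t_0}(i,r(i)+4j)\ \ (1\le j\le K).$$

Fix an offset $o\in\{0,\dots,m-1\}$, and consider the $T$ times $t=t_0+o$, one in each block. Suppose that $I$ survives but $G_t(I)=0$ at all these times. Then, for some $j$, the martingale $p_t(I,r(I)+4j)$ falls by more than half between $t_0$ and $t_0+o$ in at least $T/K=20\kappa$ blocks. It also stays above $\theta$.

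Apply Lemma 3 to this martingale, sampled at the times $t_0$ and $t_0+o$ of all blocks. A union bound over $j$ shows that the event just described has probability at most $K\theta$.

Let $A_t(i)$ indicate that $t$ is the first time in the phase, among those with its offset, at which $G_t(i)=1$. It is determined by $\mathcal D_t$. Averaging over $o$ and using (S), we obtain
$$\mathbb E\big[S(I)\mathbf 1\{I\text{ survives}\}\big]\le K\theta+\frac1m\sum_{t\in\text{phase}}\mathbb E\big[S(I_{t+1})A_t(I_{t+1})\big], \tag{6}$$
$$\frac1m\sum_{t\in\text{phase}}\mathbb E A_t(I_{t+1})=\frac1m\sum_{t\in\text{phase}}\mathbb E A_t(I)\le1. \tag{7}$$

**Step 3: an information inequality.** Fix a block with starting time $t_0$. At time $t$, abbreviate
$$i=I_{t+1},\qquad r=r(i),\qquad \chi_t=\mathbf 1\{Z_i\le r\},\qquad \mu_t=\mathbb E[\chi_t\mid\mathcal F_t].$$

Let $\Theta$ be any finite random variable generated from $v$, $\mathcal D_{t_0}$ and fresh randomness. Since the $Z_j$ are independent given $\omega$,
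$$\mu_t^\Theta:=\mathbb E[\chi_t\mid\mathcal F_t,\Theta]=\mathbb E[f_i(r)\mid\mathcal F_t,\Theta].$$
Pinsker's inequality, the chain rule and data processing give
$$2\sum_{t\in\text{block}}\mathbb E(\mu^\Theta_t-\mu_t)^2\le\sum_{t\in\text{block}}\mathsf I(\Theta;Z_{I_{t+1}}\mid\mathcal F_t)\le\mathsf I(\Theta;v\mid\mathcal F_{t_0}). \tag{8}$$

First take $\Theta=\tilde v$, whose entropy is at most $h$. If $\tilde v_i>r$, then $v_i\ge r$. Otherwise $v_i\le r+1$. By (1),
$$S(i)\le(f_i(r)-\tau+2\lambda)\,\mathbf 1\{\tilde v_i\le r\}.$$
Consequently,
$$\mathbb E[S(i)\mid\mathcal F_t,\tilde v]\le2\lambda+(\mu_t-\tau)_++|\mu^{\tilde v}_t-\mu_t|. \tag{9}$$
By (8) and Cauchy–Schwarz, the expectation of the last term, averaged over the block, is at most $\sqrt{h/(2m)}$.

**Step 4: bounding the predictive overcoverage.** For each $k\in\{1,2,4,\dots,2^{\kappa-1}\}$, apply Lemma 5 to the conditional law of $v$ given $\mathcal D_{t_0}$. Draw the other copies with fresh randomness. This gives $\Theta_k$ and events $E_k(\cdot,\cdot)$ with
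$$\mathsf I(\Theta_k;v\mid\mathcal F_{t_0})\le2\kappa h/k. \tag{10}$$

Suppose that $G_t(i)=1$, and write $P_j=p_{t_0}(i,r+4j)$. Since $P_0\le1$ and $P_K>\theta=D^{-K}$, some $j\in\{0,\dots,K-1\}$ has $P_{j+1}\ge P_j/D$. Choose the power of two $k$ with $1/2<kP_j\le1$. It is in our list because $P_j>\theta$. These choices are $\mathcal F_t$-measurable.

Let $E=E_k(i,r+4j)$. Given $\mathcal F_t$, the other copies are independent of $v$ and still have the posterior law from time $t_0$. Lemma 5(iii) and the definition of $G_t$ give
$$\mathbb P(E\mid\mathcal F_t)\ \ge\ p_t(i,r+4j+4)\,(1-P_j)^{k-1}\ \ge\ \frac{P_j}{2D}\cdot\frac1e\ \ge\ \frac1{11Dk}.$$

On $E$ we have $v_i\ge r$ by Lemma 5(ii), and so $f_i(r)\le\tau$. Since $E$ is determined by $\mathcal F_t$ and $\Theta_k$, it follows that $\mu_t^{\Theta_k}\le\tau$ on $E$. Therefore
$$G_t(i)\,(\mu_t-\tau)_+^2\le\sum_k11Dk\;\mathbb E\big[(\mu_t^{\Theta_k}-\mu_t)^2\mid\mathcal F_t\big].$$
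Sum over the block and apply (8) and (10). The factors of $k$ cancel, leaving
$$\sum_{t\in\text{block}}\mathbb E\big[G_t(I_{t+1})(\mu_t-\tau)_+^2\big]\le11D\kappa^2h. \tag{11}$$

Finally, insert (9) into (6). The terms $2\lambda$ contribute at most $2\lambda$ in total, by (7). Using $A_t\le G_t$, (11) and Cauchy–Schwarz, the remaining terms contribute at most
$$\sqrt{11D\kappa^2h/m}+\sqrt{h/(2m)}\le5\kappa\sqrt{Dh/m}$$
per block. This proves (5), and hence the lemma. ∎

### C.2 Proof of Theorem 2

Put $\tau_0=\min\{\tau,1-\tau\}$, $\Delta=12\varepsilon$, $\gamma=\Delta/L$ and $p=\log(1/\varepsilon)$. Choose $\varepsilon_0$ so that $p\ge2$ and $2p\Delta\le\tau_0$ whenever $\varepsilon\le\varepsilon_0$.

For $[a,a+\gamma]\subset[0,1]$, let $\nu_-,\nu_a,\nu_+$ be uniform on $[-1-1/L,-1]$, $[a,a+\gamma]$ and $[2,2+1/L]$. Let $G_a^0$ and $G_a^1$ be the distribution functions of
$$\tau\nu_-+\Delta\nu_a+(1-\tau-\Delta)\nu_+\qquad\text{and}\qquad(\tau-\Delta)\nu_-+\Delta\nu_a+(1-\tau)\nu_+ .$$
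Both are $L$-Lipschitz. We have $G_a^0=\tau$ on $[0,a]$ and $G_a^1=\tau$ on $[a+\gamma,1]$. Their likelihood ratio is $dG_a^1/dG_a^0=1+\xi$, with $|\xi|\le2\Delta/\tau_0$. Checking the cases $g<-1$, $-1\le g\le2$ and $g>2$ gives
$$G_a^1(g)-\tau\le2\big(G_a^0(g)-\tau\big)_+-\Delta. \tag{12}$$

Take a configuration of size $s\ge1$ as in Definition 3, and put $a_i=q_i(x_i)-\gamma$. The points $x_i$ are distinct. Under $P_0$, let $X$ be uniform on them and let $F(\cdot\mid x_i)=G^0_{a_i}$. At all other features use $\tau\nu_-+(1-\tau)\nu_+$. Obtain $P_i$ by replacing the law at $x_i$ with $G^1_{a_i}$. Then $P_i$ satisfies Assumption 1 with quantile function $q_i$, for $0\le i\le s$.

Since $\operatorname{err}_{P_0}(\hat Q)\le\varepsilon$, there is an $i\ge1$ for which
$$O=\big(G^0_{a_i}(\hat Q(x_i))-\tau\big)_+\in[0,1]$$
satisfies $\mathbb E_0O\le\varepsilon$. Validity under $P_i$, together with (12), gives $\mathbb E_iO\ge\Delta/2=6\varepsilon$.

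Let $\Lambda=dP_i^n/dP_0^n$. Since $\xi$ is centered and $|p\xi|\le1$, we have $\mathbb E(1+\xi)^p\le1+p^2\mathbb E\xi^2$. Thus
$$\|\Lambda\|_{L^p(P_0^n)}\le\exp\Big(\frac{4np\Delta^2}{s\tau_0^2}\Big).$$
Hölder's inequality gives
$$6\varepsilon\le\mathbb E_0[\Lambda O]\le\|\Lambda\|_p\,\varepsilon^{1-1/p}=e\,\varepsilon\,\|\Lambda\|_p .$$
So $\|\Lambda\|_p\ge2$, and $n\ge s\tau_0^2\log2/(4p\Delta^2)$. Take the supremum over $s$. ∎

## Appendix D Proofs in Section 3.2

*Proof of Theorem 3(a).* Randomly order the $N$ features as in Algorithm 1. By Lemma 2, the restriction of $\mathcal Q$ to these points has a cover $\mathcal C$ of radius $2\eta$, with
$$\log|\mathcal C|\le h':=C(1+\operatorname{fat}_\gamma)\log^2(n/\gamma).$$
We may assume that $\alpha:=\sqrt{h'/n}\le1/2$, since otherwise the claim is trivial.

Reveal the observations in a uniformly random order $I_1,\dots,I_n$. Start with uniform probability weights $w_0$ on $\mathcal C$. Given $w_t$, let $g_t(i)$ be a weighted median of the values $c_i$, $c\in\mathcal C$. By the median property, we can choose $\sigma_t(c,i)\in[-1,1]$, equal to $\operatorname{sign}(c_i-g_t(i))$ when $c_i\ne g_t(i)$, such that $\sum_cw_t(c)\sigma_t(c,i)=0$.

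With $i=I_{t+1}$, update
$$w_{t+1}(c)=w_t(c)\,(1+\alpha y_t(c)),\qquad y_t(c)=\sigma_t(c,i)\big(\tau-\mathbf 1\{U_i\le g_t(i)\}\big).$$
The weights still sum to one. From $w_n(c)\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\sum_{t<n}y_t(c)\le h'/\alpha+\alpha n=2\sqrt{h'n}.$$

Write $\psi_i(u)=F(u\mid x_i)-\tau$. We claim that
$$-\sigma_t(c,i)\,\psi_i(g_t(i))\ge|\psi_i(g_t(i))|-2|\psi_i(c_i)|.$$
Indeed, either the left side equals $|\psi_i(g_t(i))|$, or monotonicity of $\psi_i$ gives $|\psi_i(c_i)|\ge|\psi_i(g_t(i))|$. In both cases the inequality holds. Its left side is the conditional mean of $y_t(c)$.

Return $g_t$ at the query, with $t$ uniform on $\{0,\dots,n-1\}$. By the symmetry (S), the error conditional on the features is at most
$$\frac2N\sum_i|\psi_i(c_i)|+2\sqrt{h'/n}$$
for every $c\in\mathcal C$. Choose $c$ within $2\eta$ of a fixed $q$, use Assumption 1(b), and average over the features. ∎

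*Proof of Theorem 3(b).* Use the notation of Appendix C.2. Let $X$ be uniform on $s$ points that are $\gamma$-shattered with thresholds $a_i$. For $\sigma\in\{0,1\}^s$, give $x_i$ the law $G_{a_i}^{\sigma_i}$. Each resulting distribution satisfies Assumption 1.

By (12), $|G_a^0(g)-\tau|+|G_a^1(g)-\tau|\ge\Delta/2$ for every $g$. By Pinsker's inequality, sample laws whose indices $\sigma$ differ in one coordinate are within total variation distance $t=(2n\Delta^2/(s\tau_0^2))^{1/2}$. Averaging over $\sigma$ and pairing such neighbors gives
$$\varepsilon\ge(\Delta/4)(1-t)=3\varepsilon(1-t).$$
Hence $t\ge2/3$, which is the claim. ∎

*Proof of Proposition 1.* On the new observations, compute the scores $U_j-\hat Q(X_j)$, using independent randomness for each. Given the first sample, these and the test score are i.i.d. Let $G$ be their distribution function.

Let $\hat t$ be the $\lceil\tau(n+1)\rceil$th smallest score, or $+\infty$ if this index exceeds $n$. Return $\hat Q'=\hat Q+\max\{\hat t,0\}$, interpreted as $+\infty$ when $\hat t=+\infty$. Exchangeability gives marginal coverage at least $\tau$.

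The error increases by at most the increase in coverage. This is at most
$$\mathbb E\big[(G(\hat t)-\tau)_+\mathbf 1\{\hat t>0\}\big]+\mathbb E(\tau-G(0))_+ .$$
The second term is at most $\operatorname{err}_P(\hat Q)$.

Under Assumption 1(b), $G$ is continuous on $\mathbb R$. If $\hat Q$ never equals $-\infty$, as for Algorithm 1, the score has no atom at $+\infty$. On $\{\hat t>0\}$, $G(\hat t)$ can then be coupled to equal the corresponding uniform order statistic. The first term is therefore at most $Cn^{-1/2}$.

For a general procedure, break ties among infinite scores by $U_j$. In other words, order the scores with $\hat Q(X_j)=-\infty$ after all others, and among themselves by $U_j$. If the selected score is of this kind, return its $U_j$ wherever $\hat Q=-\infty$, and $+\infty$ elsewhere. The ordered score then has no atom above $-\infty$, and the same argument applies. ∎

## Appendix E Proof in Section 3.3

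*Proof of Proposition 2.* The fat-shattering dimensions of the three classes have the standard orders $\gamma^{-d/\beta}$, $1$ and $\gamma^{-2}$. Theorem 3 gives the last column. By Corollary 1, it remains to compute the breadths. Constants below may depend on $d$ and $\beta$.

*Hölder classes.* The bound $\operatorname{fat}_\gamma\le b_{2\gamma}$, from the proof of Lemma 2, gives $b_\gamma\gtrsim\gamma^{-d/\beta}$. For a small constant $c$, the functions $1/2-c\|x-x_i\|^2$ with centers $\sqrt{\gamma/c}$ apart give $b_\gamma\gtrsim\gamma^{-d/2}$ for every $\beta$.

For the upper bound, any configuration in Definition 3 satisfies
$$2\gamma\le q_i(x_i)-q_i(x_j)+q_j(x_j)-q_j(x_i)\qquad(i\neq j,\ \ i,j\ge1).$$
If $\beta\le1$, the points are separated by a constant times $\gamma^{1/\beta}$, and a volume bound applies.

If $\beta>1$, put
$$\delta=\gamma^{1/\beta'},\qquad u_i=\frac\delta\gamma\nabla q_i(x_i),\qquad z=\frac{x_i-x_j}{\delta}.$$
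Taylor expansion gives $\langle u_i-u_j,z\rangle\ge2-C_1\|z\|^{\beta'}$. Since $\beta'\le2$, for a large constant $A$ the points $y_i=Ax_i/\delta+u_i$ satisfy
$$\langle y_i-y_j,z\rangle\ge\|z\|^2+1\ge2\|z\| .$$
They are thus 2-separated. They lie in a ball of radius $O(1/\delta)$, because $\delta^2\le\gamma$. Hence $b_\gamma\lesssim\delta^{-d}$.

*Linear classes.* Taking $w_i=x_i$ from a $2\sqrt\gamma$-separated subset of the unit sphere gives $b_\gamma\gtrsim\gamma^{-(d-1)/2}$. In $\ell^2$, orthonormal vectors give $b_{1/2}=\infty$.

For the upper bound we use the projection argument of Dudley (1974). Rescaling each $x_i$ to unit length only increases the margins. The points $y_i=w_i+x_i$ then satisfy
$$\|y_i-y_j\|^2\ge4\langle w_i-w_j,x_i-x_j\rangle\ge16\gamma .$$
Since $w_i$ maximizes $\langle\cdot,x_i\rangle$ among the $w_j$, each $y_i$ lies on the boundary of the convex body $\operatorname{conv}\{w_j\}+B(0,1)\subset B(0,2)$. Nearest-point projection maps the sphere of radius 3 onto this boundary and is 1-Lipschitz. Preimages of the $y_i$ are therefore $4\sqrt\gamma$-separated on that sphere. This gives $b_\gamma\lesssim\gamma^{-(d-1)/2}$. ∎
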